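\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Learning in Crawling Ephemeral Content}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A crawler collects content of decaying value from $N$ sources over $T$ periods. It does not know their traffic, but a crawl also shows what the source has published in the past. We determine the cost of learning in three settings.

For Poisson traffic with unknown rates, known utility laws and decay rates, and a cumulative budget of $M$ crawls per period, a self-tuning threshold on the Whittle index has regret $\Delta\log^*T+O(1)$ for almost every vector of rates. Here $\log^*$ is the iterated logarithm and $\Delta$ is explicit. For almost every vector of rates, any consistent policy has at least this regret, up to an additive constant.

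Under a hard constraint in each period, the best regret of a consistent policy against the exact optimum is, almost everywhere, $\Theta(\log^*T)$ if some source is not worth crawling and bounded otherwise.

Finally, let the traffic be any bounded sequence fixed in advance, let the budget hold in expectation, and let a crawl show the last $w$ periods, with $w$ above a threshold of order $\log^2T$. For $16M\le N\le T$, the minimax regret against the best static crawling frequencies is $M\sqrt T+\sqrt{MNT/w}+N$, up to factors polynomial in $\log T$ and in the content lifetime.

\medskip\noindent\textbf{Key-words:} Whittle Index, Crawler, Ephemeral Content, Adaptive Control, Regret
\end{abstract}

\section{Introduction}

News and social media posts lose most of their audience within hours or days, so a search engine has to fetch them promptly. Lefortier et al.\ \cite{LOSS} optimize static crawling frequencies for such content. Avrachenkov and Borkar \cite{AB} model the task as a restless bandit \cite{Whittle} and compute its Whittle index. The index depends on the publication rates, and \cite{AB} names the adaptive problem, with rates estimated online, as the next step.

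Several works address learning in crawling. A reinforcement learning scheme for the index is given in \cite{AB19}, and online estimators of change rates in \cite{APT}. For the related problem of keeping a cache fresh, Upadhyay et al.\ \cite{UBKPS} obtain regret $O(\sqrt T)$ under Poisson changes, whether a crawl returns one bit or the number of changes. Kolobov, Bubeck and Zimmert \cite{KBZ} obtain $O(T^{2/3})$ against static frequencies under adversarial costs, observing only the current cost. For general restless Markov bandits, regret of order $\sqrt T$ up to logarithms is proved in \cite{ORAM}. The classical laws are $\log T$ for a fixed stochastic bandit \cite{LR} and $\sqrt{NT}$ for an adversarial one \cite{ACFS}.

The model of \cite{AB} has a feature that changes both laws. A crawl is exhaustive: it returns everything published since the previous visit. By crawling late one loses the value of an item, but one still learns that it appeared. We quantify the consequences.

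Theorem 1 treats unknown Poisson rates under a cumulative budget. For almost every vector of rates it gives the optimal regret up to an additive constant:
\[
\sum_{i=1}^N\big(\lambda^*-\gamma_i(\infty)\big)^+\,\log^*T+O(1).
\]
Here $\gamma_i(\infty)$ is the supremum of the Whittle index of source $i$ and $\lambda^*$ is the price of a crawl. Theorem 2 treats a hard constraint in each period, where the optimal policy has no index form in general. We show that for almost every vector of rates one periodic schedule is optimal on a whole neighbourhood, and deduce that the regret is either $\Theta(\log^*T)$ or bounded.

Theorem 3 allows arbitrary bounded traffic, fixed in advance, with a budget in expectation and an archive of finite, at least polylogarithmic, depth. With a deep archive the number of sources enters the regret additively, up to logarithms. The proof rests on a trade-off. Old observations mislead the crawler only when the relative values of sources have strong short-term trends, and such trends can be turned into extra reward.

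Some ingredients are known. The lower bounds use changes of measure in the manner of \cite{LR,ACFS}. The function $\log^*$ appears in \cite{AAAK} as a number of rounds of adaptivity. Typical periodicity of optimal orbits is a theme of ergodic optimization \cite{HO}. In Theorem 3 we use periodic schedules with random phases as in \cite{KI}, systematic sampling \cite{Madow}, an entropy with a logarithmic barrier as in \cite{BCL}, and a slowed version of the rule `win-stay, lose-shift' \cite{Robbins}. The idea of centring estimates at a sampled arm and paying for their variance with a second-order gain is due, for exp-concave losses, to Saad and Blanchard \cite{SB}. The term $\sqrt{MNT/w}$ parallels the rate of \cite{SBCA}, where $w$ arms are observed in each round.

\section{Model}

We take the crawling period as the time unit. Let $U_i(t)$ be the value, at the end of period $t$, of the content published by source $i$ during that period. Value decays by a known factor $\alpha_i\in[0,1)$ per period. Write $v_i(t)=1$ if source $i$ is crawled at the end of period $t$, and $v_i(t)=0$ otherwise. The uncollected value evolves as
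\[
X_i(t)=\alpha_i\big(1-v_i(t-1)\big)X_i(t-1)+U_i(t),\qquad X_i(0)=0,
\]
and the total reward is $\sum_{t\le T}\sum_iv_i(t)X_i(t)$. The control $v(t)$ may depend only on the results of earlier crawls and on independent randomization. The \emph{age} of a source is the time since its previous crawl, or since time $0$ if there was none.

In Sections 3--5 the traffic is that of \cite{AB}. Sources are independent. Source $i$ publishes according to a Poisson process of rate $\Lambda_i>0$. Its items have i.i.d.\ nonnegative utilities with mean $\bar\xi_i\in(0,\infty)$, which decay at rate $\mu_i>0$, so $\alpha_i=e^{-\mu_i}$. Only the vector $\Lambda$ is unknown. A crawl reveals all items that the source has published so far. By independence of increments, the conditional mean reward of a crawl at age $n$ is
\[
R_i(n)=u_i^*(1-\alpha_i^n),\qquad u_i^*=\Lambda_i\bar\xi_i/\mu_i .
\]
We may therefore replace rewards by these means in all expectations.

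Let $1\le M<N$ be an integer. We consider two constraints. The \emph{budget constraint} is a pathwise form of the average constraint of \cite{AB}:
\begin{equation}\label{budget}
Q(t):=Mt-\sum_{s\le t}\sum_iv_i(s)\ge0\quad\mbox{for all }t.
\end{equation}
The \emph{hard constraint} requires the set crawled in each period to lie in a given family $\mathcal A$ that contains all singletons and is closed under taking subsets. Examples are $\sum_iv_i(t)\le M$ and its weighted versions.

In either case the regret $\Reg_\Lambda(T)$ is $T$ times the optimal average reward for known $\Lambda$, minus the expected total reward. A policy, which knows neither $\Lambda$ nor $T$, is \emph{consistent} if for Lebesgue-almost every $\Lambda$ there is $a\in(0,1)$ with $\Reg_\Lambda(T)=O(T^a)$. In Sections 3--5, constants may depend on the instance and on the policy, but not on $T$.

We write $\log^*T$ for the number of applications of $\ln$ needed to bring $T$ to at most $1$. If $c>0$, $p\in(0,1]$ and $s_0$ is large, the sequence $s_{k+1}=\lceil\exp(cs_k^p)\rceil$ satisfies
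\begin{equation}\label{tower}
\#\{k:s_k\le T\}=\log^*T+O(1).
\end{equation}
Indeed, $y_k=(c+1)s_k$ satisfies $y_{k+1}\le e^{y_k}$, while $y_k=s_k^{p/2}$ satisfies $y_{k+1}\ge e^{y_k}$.

\section{Whittle index}

In terms of the age $n$, the index derived in \cite{AB} is
\[
\gamma_i(n)=(n+1)R_i(n)-nR_i(n+1)=u_i^*\big(1-\alpha_i^n-n(1-\alpha_i)\alpha_i^n\big).
\]
Since $R_i$ is strictly concave, $\gamma_i$ increases strictly from $\gamma_i(0)=0$ to $\gamma_i(\infty)=u_i^*$. For a price $\lambda\ge0$ put
\[
n_i(\lambda)=\min\{n\ge1:\gamma_i(n)>\lambda\},\qquad F(\lambda)=\sum_i\frac1{n_i(\lambda)},\qquad
\lambda^*=\sup\{\lambda:F(\lambda)\ge M\},
\]
with $\min\emptyset=\infty$, and write $n_i=n_i(\lambda^*)$. Call source $i$ \emph{dormant} if $n_i=\infty$, that is, if $u_i^*\le\lambda^*$. Otherwise call it \emph{essential}.

The function $F$ is nonincreasing and is constant just to the right of every point. Hence
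\[
F(\lambda^*)<M\le F(\lambda^*-).
\]
As $1/n_i(\cdot)$ is continuous at $u_i^*$, the jump comes from an essential source $j$ with $\gamma_j(n_j-1)=\lambda^*$. We call the first such $j$ \emph{marginal}, and call $(n_1,\dots,n_N;j)$ the \emph{plan} of $\Lambda$.

We say that $\Lambda$ is \emph{regular} if $\gamma_i(n)\ne\lambda^*$ for all $i\ne j$ and $1\le n\le\infty$. This fails only within countably many hyperplanes. For regular $\Lambda$ the position of $\gamma_j(n_j-1)$ among the indices of the other sources is fixed by finitely many strict inequalities. The plan is therefore constant near $\Lambda$.

The inequality $(R_i(n)-\lambda)/n\ge(R_i(n+1)-\lambda)/(n+1)$ is equivalent to $\gamma_i(n)\ge\lambda$. So
\[
g_i:=\sup_{n\ge1}\frac{(R_i(n)-\lambda^*)^+}{n}
\]
is zero for a dormant source. For an essential source it is positive and attained at $n_i$, and for the marginal source also at $n_j-1$. The functions $\lambda\mapsto\sup_n(R_i(n)-\lambda)^+/n$ have right derivatives $-1/n_i(\lambda)$, so $\lambda^*$ is an optimal Lagrange multiplier. The optimal average reward under (\ref{budget}) is $g=\lambda^*M+\sum_ig_i$.

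\head{Lemma 1} Let $\delta_i(n)=ng_i+\lambda^*-R_i(n)\ge0$, and let $a_i(T)$ be $T$ minus the time of the last crawl of $i$ up to $T$. Under the budget constraint,
\begin{equation}\label{decomp}
\Reg_\Lambda(T)=E\Big[\lambda^*Q(T)+\sum_ig_ia_i(T)+\sum_i\ \sum_{\text{crawls of }i}\delta_i(\text{age})\Big].
\end{equation}

\head{Proof:} For each source, the ages at its crawls and $a_i(T)$ add up to $T$. The total number of crawls is $MT-Q(T)$. Substitute both identities into $Tg$. \qed

All terms of (\ref{decomp}) are nonnegative. For a dormant source, $\delta_i(n)=\lambda^*-u_i^*+u_i^*\alpha_i^n$.

\section{Self-tuning index policy}

We first show that no source can be abandoned for more than an exponential time.

\head{Lemma 2} Under either constraint, suppose that the following holds for each $i$. Whenever the other rates are fixed and $\Lambda_i'$ is large enough, there is $c'>0$ with
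\begin{equation}\label{neglect}
\Reg_{\Lambda'}(T)\ge c'E_{\Lambda'}[a_i(T)]-O(1).
\end{equation}
Then, for almost every $\Lambda$, a consistent policy crawls each source at least $\log^*T-O(1)$ times in expectation up to time $T$.

\head{Proof:} By Fubini's theorem, for almost every $\Lambda$ we can raise the $i$th coordinate to get a vector $\Lambda'$ at which (\ref{neglect}) holds and the regret is $O(T^a)$ with $a\in(0,1)$. For $s\le T/2$ let $\mathcal E$ be the event that $i$ is not crawled in $(s,T]$. By (\ref{neglect}) and Markov's inequality, $P_{\Lambda'}(\mathcal E)=O(T^{a-1})$.

To decide whether $\mathcal E$ occurs, it suffices to run the policy until it first chooses $i$ after time $s$. So $\mathcal E$ depends on the traffic of $i$ only through $[0,s]$. On that interval the likelihood ratio of $\Lambda_i$ to $\Lambda_i'$ is
\[
e^{(\Lambda_i'-\Lambda_i)s}(\Lambda_i/\Lambda_i')^{\#\text{items}}\le e^{\Lambda_i's}.
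\]
Thus $P_\Lambda(\mathcal E)=O(e^{\Lambda_i's}T^{a-1})$, uniformly in $s$. Take $s_{k+1}=\lceil e^{cs_k}\rceil$ with $c=(\Lambda_i'+1)/(1-a)$ and $s_0$ large. The probability of no crawl in $(s_k,s_{k+1}]$ is $O(e^{-s_k})$, which is summable. Now apply (\ref{tower}). \qed

We now define the policy. Let $\ell_i$ be the time of the last crawl of $i$, initially $0$. Let $\hat\Lambda_i$ be one plus the number of items seen at $i$, divided by $1+\ell_i$. Let $(\hat n_1,\dots,\hat n_N;\hat\jmath)$ be the plan of $\hat\Lambda$. In period $t$ the policy requests:
\begin{enumerate}
\item[(a)] every source with $t-\ell_i\ge\exp(\sqrt{\ell_i})$;
\item[(b)] every source with $t-\ell_i\ge\hat n_i$, that is, with estimated index above the estimated price;
\item[(c)] the source $\hat\jmath$, if its age is $\hat n_{\hat\jmath}-1$ and $Q(t-1)\ge4N$.
\end{enumerate}
It grants as many requests as (\ref{budget}) allows. Requests of type (a) come first, in increasing order of $\ell_i$.

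\head{Theorem 1} Consider Poisson traffic with unknown rates under the budget constraint, and put
\[
\Delta(\Lambda)=\sum_i(\lambda^*-u_i^*)^+ .
\]
\noindent(1) For every regular $\Lambda$, the above policy has $\Reg_\Lambda(T)\le\Delta(\Lambda)\log^*T+O(1)$.

\noindent(2) Every consistent policy has $\Reg_\Lambda(T)\ge\Delta(\Lambda)\log^*T-O(1)$ for almost every $\Lambda$.

\head{Remark:} The $O(1)$ terms are not uniform in $\Lambda$, and nothing is claimed for rates that are not regular.

\head{Proof:} We begin with (2). If $\Lambda_i'$ is so large that $\gamma_i(1)>u_k^*$ for all $k\ne i$, then $F(\gamma_i(1))=1/2<M$. Hence $\lambda^*\le\gamma_i(1)<u_i^*$, and $i$ is essential at $\Lambda'$. So (\ref{decomp}) gives (\ref{neglect}), and Lemma 2 applies. At $\Lambda$, each crawl of a dormant source $i$ contributes at least $\lambda^*-u_i^*$ to (\ref{decomp}). This proves (2).

For (1), fix an open box around $\Lambda$ on which the plan is constant, and put $\zeta=M-F(\lambda^*)>0$. Choose $s_0$ large enough for (\ref{tower}) with $c=1$, $p=1/2$, and such that $\exp(\sqrt{s_0})$ exceeds $2N/\zeta$ and all finite $n_i$. Let $\tau_0\ge s_0$ be the first time such that, for every $i$ and every $s\ge\tau_0$, the estimate computed from the items in $[0,s]$ lies in the $i$th side of the box. By Chernoff's bound, $P(\tau_0>s)$ decays exponentially.

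From time $\tau_0+\exp(\sqrt{\tau_0})$ on, all sources with $\ell_i<\tau_0$ are requested under (a) and precede all others. At least one request can be granted in each period. So after
\[
\tau_1=\tau_0+\lceil\exp(\sqrt{\tau_0})\rceil+N
\]
we have $\ell_i\ge\tau_0$ for all $i$, and the estimated plan is correct forever. Note that $E\tau_1<\infty$.

Next we show that requests are eventually all granted. After $\tau_1$, apart from type (c), an essential source is requested only at age at least $n_i$, and a dormant one only at age at least $2N/\zeta$. So $k$ consecutive periods with no crawl of type (c) contain at most $(M-\zeta/2)k+N$ crawls. A period with a crawl of type (c) ends with $Q\ge3N$, and hence $Q\ge2N$ from then on. Until the first such period, $Q(t)\ge\zeta(t-\tau_1)/2-N$. In both cases $Q(t-1)\ge N$ for $t\ge\tau_2:=\tau_1+\lceil4N/\zeta\rceil+1$, and no request is refused.

After $\tau_2$, an essential source $i$ is therefore crawled exactly at age $n_i$, or at age $n_j-1$ if $i=j$. These crawls have $\delta_i=0$. Also $a_i(T)\le\tau_2+n_i$. In $k$ consecutive periods after $\tau_2$ that all start with $Q\ge4N$, there are at least $F(\lambda^*-)k-N\ge Mk-N$ crawls. Consequently $Q(T)\le M\tau_2+6N$. The crawls up to time $\tau_2$ contribute $O(\tau_2)$ to (\ref{decomp}).

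There remain the crawls of dormant sources after $\tau_2$. Successive crawl times $t<t'$ of such a source satisfy $t'-t\ge\exp(\sqrt t)$. By (\ref{tower}) there are at most $\log^*T+O(1)$ of them, and the terms $u_i^*\alpha_i^{t'-t}$ have a bounded sum. Their total contribution is at most $\Delta(\Lambda)\log^*T+O(1)$. \qed

\section{Hard constraint}

Under the hard constraint we compete with the exact optimum of the restless bandit. The mean reward of a finite schedule $\pi$, started from the empty state, is a linear function $\ip{\Lambda}{c(\pi)}$ of the rates. Put $B=\sum_iu_i^*$. Concatenation changes only the age at the first crawl of each source in the second part, so
\begin{equation}\label{concat}
0\le\ip\Lambda{c(\pi\pi')}-\ip\Lambda{c(\pi)}-\ip\Lambda{c(\pi')}\le B .
\end{equation}
Let $V_T$ be the maximum of $\ip\Lambda{c(\pi)}$ over feasible schedules of length $T$. It is also the optimum over all policies that know $\Lambda$. By (\ref{concat}), $V_T$ is superadditive and $V_T+B$ is subadditive. Hence $\bar g(\Lambda)=\lim V_T/T$ exists and
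\begin{equation}\label{VT}
T\bar g-B\le V_T\le T\bar g .
\end{equation}
The function $\bar g$ is convex, nondecreasing and Lipschitz on $[0,\infty)^N$.

Let $\bar g_{-i}$ be the value of $\bar g$ when $\Lambda_i$ is replaced by $0$. With the other rates fixed, let $\Lambda_i^c$ be the largest value of $\Lambda_i$ for which $\bar g=\bar g_{-i}$. It is finite because singletons are feasible. In this section, $i$ is \emph{essential} if $\Lambda_i>\Lambda_i^c$ and \emph{dormant} if $\Lambda_i<\Lambda_i^c$. We call $\Lambda$ \emph{typical} if every source is of one of these kinds and $\bar g$ is differentiable at $\Lambda$. By Fubini's theorem and convexity, almost every $\Lambda$ is typical.

\head{Lemma 3} If $\Lambda$ is typical, then $\bar g$ is linear on a neighbourhood of $\Lambda$. One periodic schedule, which crawls no dormant source, is optimal throughout that neighbourhood.

\head{Proof:} Suppose that a schedule attaining $V_T$ neglects source $i$ for $k$ consecutive periods. Cutting it into three parts and using (\ref{concat}) and (\ref{VT}) gives
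\[
T\bar g-B\le(T-k)\bar g+k\bar g_{-i}+2B .
\]
So $k(\bar g-\bar g_{-i})\le3B$. By continuity there is an $L$ such that, for all $\Lambda'$ near $\Lambda$ and all $T$, optimal schedules crawl the sources that are essential at $\Lambda$ only at ages at most $L$.

Let $S$ multiply the dormant coordinates by $1+\eta$. A small increase of any one dormant coordinate leaves $\bar g$ unchanged. By convexity and monotonicity, $\bar g(S^2\Lambda)=\bar g(\Lambda)$ for some $\eta>0$. Enlarge $L$ so that $(1+\eta)(1-\alpha_i^L)\ge1$ for all $i$.

Consider the finite directed graph whose vertices are the vectors of ages capped at $L$ and whose edges are the feasible actions. A crawl at age $n$ earns $R_i(\min(n,L))$. Let $g_L$ be the largest mean reward of a simple cycle. It is a maximum of finitely many linear functions of the rates, and $g_L\le\bar g$. By the choice of $L$,
\begin{equation}\label{trunc}
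\bar g(\Lambda')\le g_L(S\Lambda')\quad\mbox{for $\Lambda'$ near }\Lambda .
\end{equation}
In particular,
\[
\bar g(\Lambda)\le g_L(S\Lambda)\le g_L(S^2\Lambda)\le\bar g(S^2\Lambda)=\bar g(\Lambda).
\]
So no cycle that is best at $S\Lambda$ crawls a dormant source, since its reward would increase strictly under $S$.

Let $\mathcal C$ be the finite set of coefficient vectors of these cycles. Near $S\Lambda$ only these cycles can be best, and $S$ does not affect their rewards. Hence (\ref{trunc}) gives $\bar g(\Lambda')=\max_{c\in\mathcal C}\ip{\Lambda'}c$ near $\Lambda$. Every $c\in\mathcal C$ attains this maximum at $\Lambda$, so differentiability forces $\mathcal C=\{\nabla\bar g(\Lambda)\}$. Repeating one of the cycles gives the required schedule. \qed

\head{Theorem 2} Consider Poisson traffic with unknown rates under the hard constraint.

\noindent(1) There is a policy whose regret at every typical $\Lambda$ is $O(\log^*T)$, and is $O(1)$ if no source is dormant.

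\noindent(2) Every consistent policy has regret $\Omega(\log^*T)$ at almost every $\Lambda$ that has a dormant source.

\head{Remark:} By (\ref{VT}), the same holds for the regret against the finite-horizon optimum $V_T$. The policy solves the planning problem exactly, and we do not claim that it is efficient.

\head{Proof:} For (1), take checkpoints $t_{k+1}=\lceil\exp(\sqrt{t_k})\rceil$, with $t_0$ so large that $t_{k+1}>2(t_k+N)$ for all $k$. The policy is idle until $t_0$ and uses the estimate $\hat\Lambda$ of Section 4. At $t_k$ it continues its current periodic schedule if that schedule is optimal for $\hat\Lambda$ and every source has been crawled after $t_k/2$. Otherwise it \emph{restarts}. It crawls all sources in $N$ periods, and then begins the first periodic schedule, in a fixed enumeration, that is optimal for the new estimate. If there is none, it idles.

Define $\tau_0$ as before, for an open box on which the conclusion of Lemma 3 holds. The first checkpoint $t^*\ge2\tau_0$ has finite mean, and every estimate acted on from $t^*$ onwards lies in the box. The average reward of a periodic schedule is a linear function bounded by $\bar g$. If it equals $\bar g$ at one point of the box, it does so on the whole box. Thus every periodic schedule run after $t^*$ is optimal for $\Lambda$.

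Any $k$ consecutive periods of an optimal periodic schedule earn at least $k\bar g-2B$ from the empty state. To see this, extend them to a whole number of cycles, of total length $k'$. The extended schedule earns at least $k'\bar g-B$, and the added part accounts for at most $(k'-k)\bar g+B$.

By (\ref{concat}), the regret is therefore $O(Et^*)$ plus at most $N\bar g+2B$ for each restart from $t^*$ on. By (\ref{tower}) this is $O(\log^*T)$. The same estimate shows that an optimal periodic schedule cannot neglect an essential source $i$ for more than $2B/(\bar g-\bar g_{-i})$ periods. So if all sources are essential, there are only $O(1)$ restarts after $t^*$.

For (2), note that (\ref{concat}) and (\ref{VT}) bound the mean reward of any schedule by $T\bar g-(\bar g-\bar g_{-i})a_i(T)+B$. This gives (\ref{neglect}) as soon as $\Lambda_i'>\Lambda_i^c$, so Lemma 2 applies. If $i$ is dormant at $\Lambda$, raising $\Lambda_i$ by some $\eta>0$ leaves $\bar g$ unchanged. Hence every schedule of length $T$ satisfies
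\[
T\bar g(\Lambda)-\ip\Lambda{c(\pi)}\ge\eta\,c_i(\pi).
\]
Each crawl of $i$ adds at least $\bar\xi_i(1-\alpha_i)/\mu_i$ to $c_i(\pi)$, and Lemma 2 completes the proof. \qed

\section{Non-stationary case}

Now let $U_i(t)\in[0,1]$ be arbitrary numbers fixed in advance, with $U_i(t)=0$ for $t\le0$. Assume $\alpha_i\le1-1/H$ for a given lifetime $H\ge1$. The horizon $T\ge3$ is known. A crawl of $i$ at time $t$ reveals only $U_i(s)$ for $t-w<s\le t$. For every traffic, the expected number of crawls must be at most $MT$.

Rates $x_i(t)\in[0,1]$ are executed with independent uniform phases $\omega_i\in[0,1)$. Source $i$ is crawled whenever $\lfloor\omega_i+\sum_{s\le t}x_i(s)\rfloor$ increases. Constant rates with $\sum_ix_i\le M$ give the \emph{static} policies, which crawl each source at evenly spaced times. Regret is measured against the static policy with the largest expected reward for the given traffic. Put $n_0=\lceil H\ln T\rceil$. In this section $\tilde O$ hides a fixed polynomial in $H$ and $\ln(NT)$, and all other constants are absolute.

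\head{Theorem 3} (1) If $w\ge24n_0^2$, there is a policy whose regret, for every traffic, is
\[
\tilde O\big(M\sqrt T+\sqrt{MNT/w}+N\big).
\]
(2) If $16M\le N\le T$ and all $\alpha_i=0$, then for every $w\ge1$ every policy has regret $\Omega(M\sqrt T+\sqrt{MNT/w}+N)$ for some traffic.

\medskip
The proof uses three lemmas. The first removes the memory from the reward. Define
\[
f_{i,t}(x)=\sum_{n=1}^{n_0}(1-\alpha_i)\alpha_i^{n-1}\min(x,1/n)\sum_{s=t-n+1}^tU_i(s).
\]
This function is concave, vanishes at $0$, and has slopes in $[0,H]$.

\head{Lemma 4} If the rates are independent of the phases, the expected reward from source $i$ is at least $E\sum_{t\le T}f_{i,t}(x_i(t))$, even if further crawls are added. Under a static policy it is at most $\sum_{t\le T}f_{i,t}(x_i)+H+1$.

\head{Proof:} The value $U_i(s)$ is collected with the factor
\[
\sum_{n\ge1}(1-\alpha_i)\alpha_i^{n-1}I\{i\mbox{ is crawled in }[s,s+n-1]\cap[1,T]\}.
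\]
Further crawls only increase it. Given the rates, the indicator has mean $\min(1,\sum_tx_i(t))\ge\sum_t\min(x_i(t),1/n)$, with both sums over the window. Summing over $s$ and $n\le n_0$ proves the first claim. For a constant rate there is equality whenever the window lies in $[1,T]$. The other windows contribute at most $H$, and the terms with $n>n_0$ at most $T\alpha_i^{n_0}\le1$. \qed

The second lemma turns trends into reward. Let $j$ and $k$ be two options with rewards $r_\tau(j),r_\tau(k)\in[0,1]$ in steps $\tau=1,\dots,D$, and with totals $G(j),G(k)$. In a \emph{duel}, one of the two is held at each step, the first being chosen by a fair coin. After step $\tau$ we switch with probability $(1-r)/D$, where $r$ is the reward of the held option.

\head{Lemma 5} The expected reward of a duel is at least
\[
\frac{G(j)+G(k)}2+\frac{(G(j)-G(k))^2}{8D}-1 .
\]

\head{Proof:} Let $x_\tau$ be the probability of holding $j$ after step $\tau$ minus that of holding $k$, so $x_0=0$. Put $d_\tau=r_\tau(j)-r_\tau(k)$ and $b_\tau=2-r_\tau(j)-r_\tau(k)\in[0,2]$. Then
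\[
d_\tau=D(x_\tau-x_{\tau-1})+b_\tau x_{\tau-1},\qquad|x_\tau-x_{\tau-1}|\le2/D .
\]
The expected reward exceeds $(G(j)+G(k))/2$ by $\frac12\sum_\tau x_{\tau-1}d_\tau$. With $Z=\frac D2x_D^2+\sum_\tau b_\tau x_{\tau-1}^2$ we have
\[
\sum_\tau x_{\tau-1}d_\tau=Z-\frac D2\sum_\tau(x_\tau-x_{\tau-1})^2\ge Z-2 .
\]
Moreover $G(j)-G(k)=Dx_D+\sum_\tau b_\tau x_{\tau-1}$. By the Cauchy--Schwarz inequality its square is at most $(2D+\sum_\tau b_\tau)Z\le4DZ$. \qed

The third lemma bounds the cost of sparse and late observations by the same squared differences. Take capacities $s_1,\dots,s_K\in[2,4]$, a number $0<m<\sum_js_j$, and the set
\[
\mathcal Q=\Big\{q:0<q_j<s_j,\ \sum_jq_j=m\Big\}.
\]
Fix $\theta=1100$, $L=16\theta$, and parameters $A\ge LD$, $C\ge L$. Put
\[
\phi(x)=Ax\ln x-C\ln x,\qquad\Phi(q)=\sum_j\big(\phi(q_j)+\phi(s_j-q_j)\big).
\]
For $q\in\mathcal Q$, writing $|\cdot|$ for the sum of coordinates, define
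\[
z_j=\min(q_j,s_j-q_j),\quad h_j=A+\frac C{z_j},\quad\kappa_j=\frac{z_j}{h_j},\quad
\sigma_j=\frac{Dz_j+1}{h_j},\quad\nu_j=\frac{z_j}{|z|},
\]
\[
W(q,G)=\frac1D\sum_{j,k}\sigma_j\nu_k\big(G(j)-G(k)\big)^2 .
\]
We note that
\begin{equation}\label{small}
D+1/z_j\le h_j/L,\qquad\sigma_j\le z_j/L,\qquad|\sigma|\le m(D/A+1/C).
\end{equation}

Let $G_1,G_2,\ldots\in[0,D]^K$ be fixed, let $G_0=0$, and let $q^1$ minimize $\Phi$ on $\mathcal Q$. Given $q^b$, lay half-open intervals of lengths $Dz_j$ end to end, in decreasing order of $z_j$. Let $\chi_j$ be the number of points of a uniformly shifted unit lattice in the $j$th interval. Independently draw a baseline $k$ with law $\nu$. Set
\[
\hat G_b(j)=\frac{\chi_j}{Dz_j}\big(G_{b-1}(j)-G_{b-1}(k)\big),\qquad
q^{b+1}=\mathop{\rm argmax}_{q\in\mathcal Q}\big[\ip q{\hat G_b}-\mathcal D(q,q^b)\big],
\]
where $\mathcal D$ is the Bregman divergence of $\Phi$.

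\head{Lemma 6} For every $u\in\mathcal Q$ and every $n$,
\[
E\sum_{b=1}^n\ip{u-q^b}{G_b}\le\Phi(u)-\Phi(q^1)+33\,E\sum_{b=1}^nW(q^b,G_b).
\]

\head{Proof:} We first show that $|q_j^{b+1}-q_j^b|\le z_j/2$. All weights refer to $q^b$. Within distance $z_j/2$ of $q_j^b$, the second derivative of the $j$th term of $\Phi$ lies in $[1/(3\kappa_j),8/\kappa_j]$. Let $d_j(y)$ be the displacement that changes the first derivative of this term by $y$. For $|y|\le h_j/6$ we then have $|d_j(y)|\le z_j/2$ and $d_j'(y)\in[\kappa_j/8,3\kappa_j]$. The update is $d_j(\hat G_b(j)-\lambda)$, where $\lambda$ makes these displacements sum to zero.

Number the coordinates in the order of the intervals, so that $h_1\le h_2\le\cdots$. We have $\chi_j\le Dz_j+1$, so $|\hat G_b(j)|\le\chi_j/z_j\le h_j/L$. Also $\sum_{j\le l}\chi_j\le D\sum_{j\le l}z_j+1$ for each $l$. Summation by parts and (\ref{small}) give
\[
\sum_j\kappa_j|\hat G_b(j)|\le\sum_j\frac{\chi_j}{h_j}\le D|\kappa|+\frac1{h_1}\le\Big(D+\frac1{z_1}\Big)|\kappa|\le\frac{h_1|\kappa|}L .
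\]
At $\lambda=h_1/12$ the displacements therefore sum to at most $(3/L-1/96)h_1|\kappa|<0$. At $\lambda=-h_1/12$ the sum is positive in the same way. So the true multiplier satisfies $|\lambda|\le h_1/12$, whence $|\hat G_b(j)-\lambda|\le h_j/6$. This proves the claim.

It follows that in one step $\sigma_j$ grows by a factor at most $9/4$, and $\nu_j$ by a factor at most $3$. Hence $W(q^{b+1},G)\le7W(q^b,G)$ for every $G$.

Use the dual norms $\|d\|^2=\sum_jd_j^2/\kappa_j$ and $\|y\|_*^2=\sum_j\kappa_jy_j^2$. For $d=q^{b+1}-q^b$ we have $\|d\|^2/3\le\ip d{\hat G_b}$, and so $\|d\|\le3\|\hat G_b\|_*$. The three-point identity for $\mathcal D$ now gives
\[
\ip{u-q^b}{\hat G_b}\le\mathcal D(u,q^b)-\mathcal D(u,q^{b+1})+3\|\hat G_b\|_*^2 .
\]
Write $W_b=W(q^b,G_b)$ and $W_0=0$. Given the past, $E\chi_j=Dz_j$, so the mean of $\hat G_b$ differs from $G_{b-1}$ by a constant vector. Also $E\chi_j^2\le Dz_j(Dz_j+1)$, so the mean of $\|\hat G_b\|_*^2$ is at most $W(q^b,G_{b-1})\le7W_{b-1}$. Summing over $b\le n+1$ and using $\mathcal D(u,q^1)=\Phi(u)-\Phi(q^1)$, we get
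\[
E\sum_{b=1}^n\ip{u-q^{b+1}}{G_b}\le\Phi(u)-\Phi(q^1)+21\,E\sum_{b=1}^nW_b .
\]
Finally, $\|G_b-\ip\nu{G_b}\mathbf 1\|_*^2\le W_b$ by Jensen's inequality and $\kappa_j\le\sigma_j/D$. Hence
\[
\ip{q^{b+1}-q^b}{G_b}\le3\|\hat G_b\|_*\sqrt{W_b}\le\tfrac32\big(\|\hat G_b\|_*^2+W_b\big).
\]
In expectation these terms sum to at most $12\,E\sum_{b\le n}W_b$. \qed

\head{Proof of Theorem 3 (1):}

\emph{Pieces.} Add $N$ fictitious sources without traffic. For each source, cut the rate interval $[0,1]$ into \emph{pieces} with lengths in $[n_0^{-2},2n_0^{-2}]$, so that all points $1/n$, $n\le n_0$, are endpoints. There are $K\le2Nn_0^2$ pieces, and $f_{i,t}$ is affine on each. Put $\beta=1/(2n_0^2)$, and let $s_j\in[2,4]$ be the length of piece $j$ divided by $\beta$.

Group the periods into \emph{frames} of length $P=4/\beta$. For a piece $j$ of source $i$, let $r_\tau(j)\in[0,1]$ be $\beta/(4H)$ times the sum, over the periods $t$ of frame $\tau$, of the slope of $f_{i,t}$ on $j$. In each frame the policy chooses \emph{levels} $y_j\in[0,s_j]$, and gives each source the rate $\beta$ times the sum of its levels. By concavity,
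\begin{equation}\label{lin}
\sum_{t\in\text{frame }\tau}\ \sum_if_{i,t}(x_i(t))\ge4H\ip y{r_\tau},
\end{equation}
with equality when the pieces of each source are filled from left to right.

Group the frames into \emph{blocks} of $D$, and let $G_b$ be the sum of $r_\tau$ over block $b$. There are $n=\lfloor T/(DP)\rfloor$ blocks, after which the policy idles. Choose
\[
D=\min\big(\lfloor w/(3P)\rfloor,\lceil\sqrt T\rceil\big),\qquad A=L\lceil\sqrt T\rceil,\qquad C=L\max\big(1,\sqrt{MT/(ND)}\big),
\]
\[
\varepsilon=\theta\Big(\frac1A+\frac1{CD}\Big)\le\frac18,\qquad m=\frac{(1-\varepsilon)M}\beta .
\]
Then $D\ge1$ and $1\le m\le\frac12\sum_js_j$. Run the recursion of Lemma 6. In block $b$, with $q=q^b$, the levels are the average of two vectors, which we now describe.

\emph{The survey vector.} Draw $\chi$ and the baseline $k$ at the start of the block. Piece $j$ is \emph{needed} if $\chi_j\ge1$, or if $j=k$ and $\chi\ne0$. This has probability $p_j\le Dz_j+\nu_jD|z|=2Dz_j$. Throughout the block, piece $j$ gets the level $q_j$ if $q_j\ge1$, and otherwise the level
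\[
q_j+\frac{I\{j\mbox{ is needed}\}-p_j}{2D}.
\]
These levels are feasible and have mean $q$. A needed piece has level at least $1/(2D)$. After averaging, the rate of its source sums to at least $\beta P/4=1$ over the block. So that source is crawled in the block, whatever its phase. Since $w\ge2DP+n_0$, the crawl reveals $G_{b-1}(j)$. Thus $\hat G_b$ is known at the end of the block.

\emph{The duel vector.} Propose each unordered pair $\{j,k\}$ of distinct pieces independently, with probability $p_{jk}=\theta(\sigma_j\nu_k+\sigma_k\nu_j)$. Keep the proposals that share no piece with another proposal. By (\ref{small}), $\sum_kp_{jk}\le z_j/8\le1/4$. So a pair is kept with probability between $p_{jk}/2$ and $p_{jk}$, and $j$ belongs to a kept pair with some probability $\rho_j\le z_j/8$.

Each kept pair plays a duel over the $D$ frames, with level $1$ for the held piece and $0$ for the other. Every remaining piece gets the constant level $(q_j-\rho_j/2)/(1-\rho_j)$. This lies in $[0,s_j]$ because $\rho_j\le q_j$ and $s_j\rho_j\le s_j-q_j$.

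To carry out a duel, we make with probability $1/D$ an extra crawl of the held piece's source at the end of the frame. It reveals the reward $r$ of that frame, and we then switch with probability $1-r$. So a duel uses at most one extra crawl in expectation.

\emph{Budget.} The levels depend only on the traffic and on the coins just described, because the data they use are available for all phases. They are therefore independent of the phases. Both vectors have expected total $m$ in each frame, so the rates produce at most $(1-\varepsilon)MT$ crawls in expectation. Given the past, the expected number of duels in a block is at most $\theta|\sigma|$. By (\ref{small}), the expected total number of duels is at most
\[
n\theta m(D/A+1/C)\le\varepsilon MT .
\]
The budget is thus respected.

\emph{Reward.} If each duel earned the average of its two totals, the duel vector would earn $\ip{q^b}{G_b}$ in expectation, as the survey vector does. By Lemma 5, the conditional mean of $\sum_\tau\ip y{r_\tau}$ over block $b$ is therefore at least
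\[
\ip{q^b}{G_b}+\frac\theta{32}W(q^b,G_b)-\theta|\sigma| .
\]
Since $\theta/32>33$, the gain from the duels cancels the last term in Lemma 6. By Lemma 4 and (\ref{lin}), for every $u\in\mathcal Q$ the expected reward is at least
\begin{equation}\label{final}
4H\Big(\sum_{b\le n}\ip u{G_b}-\big(\Phi(u)-\Phi(q^1)\big)-\varepsilon MT\Big).
\end{equation}

Given a static policy, fill its pieces from left to right, multiply the levels by $1-\varepsilon$, and raise the total to $m$ using fictitious pieces. Let $u$ be the mixture of this vector with $ms/|s|$, the latter having weight $1/T$. By Lemma 4, the static reward exceeds $4H\sum_b\ip u{G_b}$ by at most
\[
H(\varepsilon MT+M+MDP)+N(H+1).
\]
All $u_j$ and $s_j-u_j$ are at least $1/(2KT)$, while $q_j(s_j-q_j)\le4$ on $\mathcal Q$. So the barrier part of $\Phi(u)-\Phi(q^1)$ is $O(CK\ln(KT))$. For the entropy part we use
\[
-q\ln(4e/q)\le q\ln q+(s-q)\ln(s-q)-s\ln s\le0\qquad(0<q<s\le4).
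\]
By Jensen's inequality, this part is at most $Am\ln(4eK)$.

Now $\varepsilon MT=O(M\sqrt T+\sqrt{MNT/D})$, $Am=\tilde O(M\sqrt T)$ and $CK=\tilde O(N+\sqrt{MNT/D})$. So (\ref{final}) gives regret $\tilde O(M\sqrt T+\sqrt{MNT/D}+N)$. If $D=\lceil\sqrt T\rceil$, the middle term is at most $M\sqrt T+N$. Otherwise $D\ge w/(6P)$. \qed

\head{Proof of Theorem 3 (2):} We give a random traffic for each of the three terms.

First let all $U_i(t)$ be independent fair bits. A policy earns at most $MT/2$ in expectation. Always crawling the better source of each of $M$ disjoint pairs earns $MT/2+\Omega(M\sqrt T)$.

Next let each source be good independently with probability $M/N$. Given the types, let the $U_i(t)$ be independent bits with mean $\frac12+\epsilon$ at good sources and $\frac12$ elsewhere, where $\epsilon=\frac1{16}\sqrt{N/(wMT)}$. If $Y$ is the number of good sources, then $E\min(M,Y)\ge M-\sqrt M/2\ge M/2$. So the best static policy earns at least $MT/2+\epsilon MT/2$.

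Let $c_i^1$ and $c_i^0$ be the expected numbers of crawls of $i$ given that it is good and given that it is not. The budget gives $\sum_ic_i^0\le2MT$. A crawl reveals at most $w$ bits, each with relative entropy at most $4\epsilon^2$. The chain rule and Pinsker's inequality give $c_i^1\le c_i^0+T\epsilon\sqrt{2wc_i^0}$. The expected number of crawls of good sources is thus
\[
\frac MN\sum_ic_i^1\le MT\Big(\frac{2M}N+2\epsilon\sqrt{\frac{wMT}N}\Big)\le\frac{MT}4 .
\]
The regret is at least $\epsilon MT/4=\frac1{64}\sqrt{MNT/w}$.

Finally let $U_i\equiv1$ on a uniformly random set of $M$ good sources, and $U_i\equiv0$ elsewhere. The regret is at least the expected number of crawls of bad sources. It is also at least $T$ times the expected number of good sources never crawled. List the sources in order of first crawl, with the uncrawled ones last and ties broken by label. The positions of the good sources are uniformly random, so with probability at least $1/2$ one of them lies beyond position $\lfloor N/2\rfloor$. In that case either a good source is never crawled, or at least $\lfloor N/2\rfloor-M\ge N/4$ bad sources are crawled. Since $T\ge N$, the regret is at least $N/16$. \qed

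\section{Numerical example}

We evaluate Theorem 1 on the four sources of \cite{AB}, which all have $\Lambda_i=250$.

\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$i$&1&2&3&4\\\hline
$\bar\xi_i$&1.0&0.7&0.2&0.08\\\hline
$\mu_i$&0.7&0.35&0.7&0.21\\\hline
$u_i^*$&357.14&500.00&71.43&95.24\\\hline
\end{tabular}
\end{center}

For $M=1$ the price is $\lambda^*=\gamma_2(2)\approx105.06$, and $(n_1,\dots,n_4)=(2,3,\infty,\infty)$ with source 2 marginal. Sources 3 and 4 are dormant, and $\Delta\approx33.63+9.82=43.45$. Each unit of $\log^*T$ thus costs less than a fifth of the optimal reward of a single period.

For $M=2$ the price falls to $\lambda^*=\gamma_2(1)\approx43.60$, and $(n_1,\dots,n_4)=(1,2,3,7)$. No source is dormant, so the self-tuning policy has bounded regret.

\section{Conclusions and future works}

When a crawl shows the past of a source, learning to crawl is far cheaper than the classical bandit laws suggest. For Poisson traffic and almost all rates, the only unbounded cost comes from about $\log^*T$ visits to each source that is not worth crawling. Under the budget constraint, the Whittle index gives the asymptotic price of each such visit. For arbitrary bounded traffic and a budget in expectation, an archive of depth about $N/M$ removes the polynomial dependence on $N$ from the $\sqrt T$ term.

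Three questions remain. We have not identified the leading constant in Theorem 2. We have not optimized the dependence on $H$ and the logarithms in Theorem 3, and we do not know its analogue under the hard constraint. Lastly, the policies of Theorems 1 and 3 are different, and a single policy with both guarantees would be useful.

\end{document}
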